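# Exact logarithmic regret in online budget allocation with censored feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online budget allocation with censored feedback is a model for crowdsourcing and autobidding. A learner splits a budget between $K$ tasks, task $k$ is completed with probability $F_k(x_k)$, and its reward is seen only upon completion. For the power curves $F_k(x)=x^{a_k}$, Bachoc et al. (2026) proved an instance-dependent $O(\log^2T)$ regret bound and asked whether this rate is optimal. We show that it is not. The minimax regret is $(\kappa^*+o(1))\log T$, where $\kappa^*=\frac12(\sum_kb_k-\min_kb_k)$ and $b_k=a_k/(1-a_k)$. It is attained by Cautious Leader, an algorithm that is greedy except for a small reserve kept on each task. Its guarantee does not depend on the mean rewards and even holds for adversarial rewards. Beyond power curves, we give a convexity condition that is necessary and sufficient for the worst-case regret to be logarithmic. Without this condition, $O(\log T)$ regret remains achievable at almost every mean vector.

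## 1 Introduction

In a multi-armed bandit, a learner picks one of $K$ arms in each of $T$ rounds and sees only the reward of that arm. Information about the other arms must be paid for. As a result, logarithmic regret bounds depend on the instance, and the worst-case regret has order $\sqrt{KT}$ (see Lattimore and Szepesvári, 2020).

Many applications instead involve a divisible resource. A platform may share a payment between workers, or a bidder may share a budget between auctions. A larger share makes a task more likely to be completed, and only completed tasks reveal their value. Bachoc et al. (2026) formalized this problem. For stochastic rewards with positive means $\mu_k$ and completion probabilities $x^{a_k}$, their optimistic algorithm has regret at most
$$800\Big(\frac{K}{a_{\min}\,\mu_{\min}(1-a_{\max})}\Big)^{9/(1-a_{\max})}(\log T)^2.\tag{1}$$
Their Remark 2 states the optimality of $(\log T)^2$ as an open problem.

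We solve it with an idea from asynchronous multiplayer bandits. Richard, Boursier and Perchet (2023) observed that diminishing returns can spread the optimal assignment over all arms. The learner then almost has full information, so it should be greedy, provided that it takes care not to starve any arm. Their Cautious Greedy algorithm does so by keeping one player on each arm until it is confident that some arm should be dropped. With a divisible budget there is no smallest share, and a fixed reserve can cause linear regret. The main task is to find the right size for the reserve.

**Notations.** Inequalities, powers and positive parts of vectors are taken coordinatewise. We write $e_k$ for the $k$-th basis vector, $\|\cdot\|$ for the Euclidean norm, and $u_{\min},u_{\max}$ for the extreme coordinates of $u$. The set of allocations is $\mathcal X=\{x\in\mathbb R_+^K:\sum_kx_k=1\}$, with $K\ge2$.

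**Setting and assumptions.** The curves $F_k:[0,1]\to[0,1]$ are known, nondecreasing and right-continuous, with $F_k(1)>0$. Let $F(x)=(F_k(x_k))_k$. In round $t$, the learner chooses $x_t\in\mathcal X$. The completion indicators are $B_{t,k}=\mathbf 1\{U_{t,k}\le F_k(x_{t,k})\}$, where the $U_{t,k}$ are fresh independent uniform variables on $[0,1]$. The learner earns $X_{t,k}=B_{t,k}g_{t,k}$ from task $k$ and observes $B_t$ and $X_t$.

The rewards $g_t\in[0,1]^K$ are *adversarial* if they form an arbitrary sequence fixed in advance. They are *stochastic* if they are independent across rounds and $g_{t,k}$ has a fixed law with mean $\mu_k$. In a *Bernoulli instance*, all the $g_{t,k}$ are independent Bernoulli variables. With $V(m)=\max_{x\in\mathcal X}\langle m,F(x)\rangle$ for $m\ge0$, the regret is
$$R_T=V\Big(\sum_{t=1}^T\mathbb E g_t\Big)-\mathbb E\sum_{t=1}^T\sum_{k=1}^KX_{t,k}.$$
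For stochastic rewards, $R_T=\sum_t\mathbb E\,\Delta_\mu(F(x_t))$, where $\Delta_\mu(y)=V(\mu)-\langle\mu,y\rangle$.

For fixed curves, let $\mathcal R_T^{\rm sto}$ and $\mathcal R_T^{\rm adv}$ be the two minimax regrets, over algorithms that may know $T$. Convexity of $V$ gives $\mathcal R_T^{\rm sto}\le\mathcal R_T^{\rm adv}$. The curves matter through the set
$$\mathcal C=\operatorname{conv}\{y:\ 0\le y\le F(x)\text{ for some }x\in\mathcal X\}.$$

**Assumption 1.1** (Power convexity). For some $a\in(0,1)^K$, the set $\mathcal Z=\{(y_k^{1/a_k})_k:y\in\mathcal C\}$ is convex.

The assumption holds whenever each $F_k^{1/a_k}$ is concave. Indeed, $F_k$ is then concave, so $\mathcal Z$ is the convex set $\{z:0\le z\le F(x)^{1/a}\text{ for some }x\}$. This covers the *power curves* $F_k(x)=x^{a_k}$, $a_k\in(0,1)$. We set
$$b_k=\frac{a_k}{1-a_k},\qquad q_k=\frac1{1-a_k}=1+b_k,\qquad\kappa=\frac12\sum_kb_k,\qquad\kappa^*=\kappa-\frac{b_{\min}}2.$$

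**Contributions.** Our main result, Theorem 4.3, states that for power curves
$$\lim_{T\to\infty}\frac{\mathcal R_T^{\rm sto}}{\log T}=\lim_{T\to\infty}\frac{\mathcal R_T^{\rm adv}}{\log T}=\kappa^*.$$
Compared with (1), this removes a factor $\log T$, the dependence on the means, and the stochastic assumption. It also identifies the optimal constant. The upper bound is explicit at every horizon (Proposition 3.1).

Two further results cover general curves.

- The minimax regret is $O(\log T)$ if and only if Assumption 1.1 holds. The criterion is the same for stochastic and adversarial rewards (Theorem 4.3).
- For arbitrary curves and stochastic rewards, a second greedy algorithm has regret $O(\log T)$ at Lebesgue-almost every $\mu$. If the curves are strongly concave with infinite slope at zero, this holds at every positive $\mu$. This algorithm is deferred to Appendix C.

## 2 Related work

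**Budget allocation with censored feedback.** The closest work is that of Bachoc et al. (2026). Besides (1), whose constants they did not optimize, they prove polylogarithmic bounds for other strongly concave curves with infinite slope at zero. They mention, without details, a $\log T$ lower bound in some cases. They also show that the worst case over all curves is $\widetilde\Theta(K\sqrt T)$. Montanari et al. (2026) consider unknown parametric curves and obtain $O(\log^2T)$ under assumptions that include a known positive lower bound on the optimal shares. The fast rates of both papers are stochastic and instance-dependent. Other allocation models are studied by Lattimore et al. (2014) and Fontaine et al. (2020).

**Greedy algorithms.** The model of Richard et al. (2023) is a discrete analogue of ours, in which the budget consists of players. Since there are finitely many assignments, they obtain constant regret when the optimal one uses all arms. With full information, Huang et al. (2017) show that Follow the Leader has logarithmic regret on curved sets if the average reward vector stays away from zero. Under censoring, observation probabilities can be arbitrarily small, and their analysis does not apply.

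**Regularized leaders.** Several of our tools are standard: importance weighting (Auer et al., 2002), implicit normalization (Audibert and Bubeck, 2009), and logarithmic barriers (Foster et al., 2016; Wei and Luo, 2018). Our algorithm applies the barrier only to a separate reserve. With the right weight, this gives an inequality that holds on every trajectory, with no variance term.

**Universal prediction.** For equal exponents, $\kappa^*$ is proportional to $(K-1)/2$. This is the minimax coefficient of $\log T$ for predicting $K$ symbols under logarithmic loss (Xie and Barron, 2000). Our reserve plays a role similar to the added half count of Krichevsky and Trofimov (1981).

## 3 Cautious Leader, a greedy algorithm for censored allocation

### 3.1 Description

Cautious Leader maintains an importance-weighted estimate $S_k$ of the cumulative reward of task $k$. A greedy algorithm would maximize $\sum_kS_kz_k^{a_k}$ over $z\in\mathcal Z$. It could then stop funding a task with $S_k=0$ and never observe it again.

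We therefore split $z$ into a *greedy part* $u$ and a *reserve* $v$, and solve
$$\Phi(S)=\max\Big\{\sum_kS_ku_k^{a_k}+\sum_k\frac{b_k}2\log v_k:\ u\ge0,\ v>0,\ u+v\in\mathcal Z\Big\}.\tag{2}$$

> **Algorithm 1: Cautious Leader**
>
> **Input:** the curves $F$ and exponents $a$ satisfying Assumption 1.1. Set $S_0=0$.
>
> For $t=1,2,\dots$:
> 1. Solve (2) at $S_{t-1}$ and set $y_{t,k}=(u_k+v_k)^{a_k}$.
> 2. Play a possibly random allocation $x_t$ with $\mathbb E[F(x_t)\mid\text{past}]=y_t$.
> 3. Set $S_{t,k}=S_{t-1,k}+X_{t,k}/y_{t,k}$ for every $k$.

Lemma A.1 shows that step 2 is possible. For power curves, the algorithm is deterministic and plays
$$x_{t,k}=\Big(\frac{a_kS_{t-1,k}}{\lambda}\Big)^{q_k}+\frac{b_k}{2\lambda},\tag{3}$$
where $\lambda$ is the unique positive number for which the shares sum to one. The algorithm needs neither the horizon nor the indicators $B_t$.

### 3.2 Regret bound

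**Proposition 3.1** (Upper bound on the regret of Cautious Leader). *Under Assumption 1.1, for stochastic or adversarial rewards and every $T\ge1$,*
$$R_T\le\kappa\log(2T+1)+\kappa.\tag{4}$$
*For power curves, moreover,*
$$R_T\le\kappa^*\log(2T+1)+\kappa+5b_{\min}(1+b_{\max}).\tag{5}$$

*Proof sketch (see proof in Appendix A).* We show that $\Phi(S_t)-\Phi(S_{t-1})$ never exceeds the reward of round $t$. Duality reduces this to one inequality per task, whose extreme case is
$$\frac1b\int_w^{w+b}s^{-a}\,ds\ge\Big(w+\frac b2\Big)^{-a}.$$
This is Jensen's inequality, and the midpoint explains the weight $b_k/2$ of the reserve. Since $S_T$ is unbiased, (4) follows. For (5), we keep track of the slack, which is about $b_{\min}/2$ times the increase of $\log\lambda$.

## 4 Lower bound

For $I\subset(0,1)^K$, let $\mathcal R_T(I)$ be the minimax regret over Bernoulli instances with means in $I$. The first lemma shows that, for power curves, logarithmic regret is unavoidable even when the means are approximately known.

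**Lemma 4.1** (Lower bound for power curves). *Let $\mu\in(0,1)^K$ have optimal allocation $x$, and set $\omega_k=q_kx_k/\sum_jq_jx_j$. For every neighborhood $I$ of $\mu$,*
$$\liminf_{T\to\infty}\frac{\mathcal R_T(I)}{\log T}\ge c(\mu):=\frac12\sum_kb_k(1-\mu_k)(1-\omega_k).$$
*Moreover, $\sup_\mu c(\mu)=\kappa^*$.*

*Proof sketch (see proof in Appendix B.2).* An algorithm with logarithmic regret cannot collect many more than $tF_k(x_k)$ samples of task $k$ by round $t$. The van Trees inequality bounds its estimation error from below, and the Hessian of $V$ converts this error into regret.

The second lemma applies to any curves, including discontinuous and nonconcave ones.

**Lemma 4.2** (Lower bound without power convexity). *If Assumption 1.1 fails, then $\mathcal R_T^{\rm sto}/\log T\to\infty$.*

*Proof sketch (see proof in Appendix B.3).* A uniform logarithmic bound limits how fast $\partial_kV$ can grow, in relative terms, with $\mu_k$. This makes $u\mapsto V(u^{1/q})$ concave for some $q>1$, which is the dual form of Assumption 1.1.

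Together with Proposition 3.1, the two lemmas give our main result.

**Theorem 4.3.** *For power curves, $\mathcal R_T^{\rm sto}$ and $\mathcal R_T^{\rm adv}$ both equal $(\kappa^*+o(1))\log T$. For arbitrary curves, the following are equivalent:*

1. *Assumption 1.1 holds.*
2. *$\mathcal R_T^{\rm adv}=O(\log T)$.*
3. *$\liminf_T\mathcal R_T^{\rm sto}/\log T<\infty$.*

## 5 Examples

**Square roots.** If all curves equal $\sqrt x$, the minimax regret is $(\frac{K-1}2+o(1))\log T$. For $K=2$, Cautious Leader uses $\lambda=\frac12(1+\sqrt{1+\|S_{t-1}\|^2})$. On every reward sequence it satisfies
$$R_T\le\min\big\{\log(2T+1)+1,\ \tfrac12\log(2T+1)+11\big\},$$
whereas (1) reads $800(8/\mu_{\min})^{18}\log^2T$.

**Saturating curves.** For $\theta>0$, the curves $\min(1,\theta x^a)$ and $(1-e^{-\theta x})^a$ have a concave $1/a$-th power. Bound (4) applies to any family of such curves and does not depend on the parameters $\theta$.

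**Strong concavity is not sufficient.** Under Assumption 1.1, a point $y\in\mathcal C$ with $y_k=0$ is never optimal for a positive $\mu$. Indeed, mixing $y^{1/a}$ with weight $\varepsilon$ on a positive point of $\mathcal Z$ gains order $\varepsilon^{a_k}$ and loses $O(\varepsilon)$. Now take $F_k(x)=1-e^{-x}$. The optimum funds only task 1 as soon as $\mu_1>e\mu_k$ for all $k\ne1$, so the assumption fails. The minimax regret is therefore superlogarithmic, although $O(\log T)$ is achievable at almost every $\mu$.

## 6 Conclusion, open problems and future work

Greedy play with a shrinking reserve attains the exact minimax coefficient of $\log T$ for power curves. It also has logarithmic worst-case regret on every family of curves for which any algorithm does.

Some questions remain. We determine the exact constant only for power curves, and we do not know whether the stochastic and adversarial constants agree in general. Our lower bounds are asymptotic for fixed $K$ and $a$, so they do not describe the transition to $\sqrt{KT}$ as the exponents approach one. We also do not claim that Cautious Leader attains the local constant $c(\mu)$. Finally, it would be useful to learn the exponents along with the rewards.

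## A Analysis of Cautious Leader

### A.1 Useful facts

The curves are upper semicontinuous, so $\mathcal C$ is compact. It is convex and down-closed in $\mathbb R_+^K$, and it contains the positive vector $\frac1K\sum_kF(e_k)$. For $m\ge0$ we have $V(m)=\max_{y\in\mathcal C}\langle m,y\rangle$. Conversely,
$$\mathcal C=\{y\ge0:\ \langle m,y\rangle\le V(m)\text{ for all }m\ge0\}.\tag{6}$$
Indeed, if $y\ge0$ lies outside $\mathcal C$, some $\theta$ satisfies $\langle\theta,y\rangle>\max_{\mathcal C}\langle\theta,\cdot\rangle$. This maximum equals $V(\theta_+)$ by down-closedness, and $\langle\theta_+,y\rangle\ge\langle\theta,y\rangle$.

For $s\ge0$ and $\pi>0$, define $w_k(s,\pi)=(a_ks)^{q_k}\pi^{-b_k}$. Differentiation gives
$$\max_{u\ge0}\,(su^{a_k}-\pi u)=\frac{w_k(s,\pi)}{b_k},\quad\text{attained at }u=\frac{w_k(s,\pi)}\pi.\tag{7}$$
We also set $c_0=\sum_k\frac{b_k}2(\log\frac{b_k}2-1)$.

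### A.2 One round of the algorithm

The maximum in (2) is attained, by compactness and because $\mathcal Z$ contains a positive vector. The first lemma separates the tasks by attaching a price to each of them.

**Lemma A.1** (Prices). *Let $(u,v)$ solve (2) at $S\ge0$. Set $z=u+v$ and $\pi_k=b_k/(2v_k)$.*

1. *Some random allocation $x$ satisfies $\mathbb EF(x)=z^a$.*
2. *The point $z$ maximizes $\langle\pi,\cdot\rangle$ on $\mathcal Z$, and $z_k=(w_k(S_k,\pi_k)+b_k/2)/\pi_k$.*
3. *For every $S'\ge0$, with equality at $S'=S$,*
$$\Phi(S')\le\langle\pi,z\rangle+\sum_k\Big(\frac{w_k(S'_k,\pi_k)}{b_k}-\frac{b_k}2\log\pi_k\Big)+c_0.$$

*Proof.* Since $z^a\in\mathcal C$, some finitely supported random allocation satisfies $\mathbb EF(x)\ge z^a$, and $\mathbb EF(x)\in\mathcal C$. A strict inequality in any coordinate would allow us to increase $v$. This proves item 1.

For $z'\in\mathcal Z$ and small $\varepsilon>0$, the pair $(u,v+\varepsilon(z'-z))$ is feasible. Differentiating at $\varepsilon=0$ gives $\langle\pi,z'-z\rangle\le0$. Next, $u_k$ maximizes $s\mapsto S_ks^{a_k}+\frac{b_k}2\log(z_k-s)$ on $[0,z_k)$. If $S_k=0$, then $u_k=0$. Otherwise the maximum is interior and $a_kS_ku_k^{a_k-1}=\pi_k$. In both cases $u_k=w_k(S_k,\pi_k)/\pi_k$, which proves item 2.

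For item 3, take any feasible $(u',v')$ and add $\langle\pi,z-u'-v'\rangle\ge0$ to its objective at $S'$. Then maximize over each $u'_k\ge0$, using (7), and over each $v'_k>0$. When $S'=S$, the maximizers are $u$ and $v$, and the added term vanishes. ∎

The next lemma shows that the reward of a task pays for the increase of its term.

**Lemma A.2** (Effect of one reward). *Fix a task and drop its index. Let $w=w(S,\pi)$, $y=((w+b/2)/\pi)^a$ and $X\in[0,1]$. Then $\delta=w(S+X/y,\pi)-w$ satisfies $0\le\delta\le b$ and*
$$X\ge\frac\delta b+\frac{\delta(b-\delta)}{2q(w+b/2)}.$$

*Proof.* Clearly $\delta\ge0$, and we may assume $\delta>0$. Since $w(s,\pi)^{1-a}=as\pi^{-a}$,
$$aX(w+b/2)^{-a}=(w+\delta)^{1-a}-w^{1-a}=(1-a)\int_w^{w+\delta}s^{-a}ds\ge(1-a)\,\delta\,(w+\delta/2)^{-a},$$
by Jensen's inequality. Thus
$$X\ge\frac\delta b\,\rho^a,\qquad\text{where }\rho=\frac{w+b/2}{w+\delta/2}.$$
As a function of $\delta$, the right-hand side has logarithmic derivative $1/\delta-a/(2w+\delta)>0$, and it equals $1$ at $\delta=b$. Hence $X\le1$ forces $\delta\le b$. Finally,
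$$\rho^a\ge1+a\log\rho\ge1+a\Big(1-\frac1\rho\Big)=1+\frac{a(b-\delta)}{2(w+b/2)},$$
and $a/b=1/q$. ∎

### A.3 Proof of Proposition 3.1

Let $G=\sum_t\mathbb Eg_t$. Step 2 of the algorithm makes the estimates unbiased, so $\mathbb ES_T=G$.

**Proof of (4).** Lemmas A.1 and A.2 give $\Phi(S_t)-\Phi(S_{t-1})\le\sum_kX_{t,k}$. Hence
$$\sum_{t,k}X_{t,k}\ge\Phi(S_T)-\Phi(0).\tag{8}$$
Let $y^*\in\mathcal C$ attain $V(G)$, and let $(0,v^0)$ solve (2) at $S=0$. Set $\varepsilon=1/(2T+1)$. By convexity of $\mathcal Z$, the pair $((1-\varepsilon)(y^*)^{1/a},\varepsilon v^0)$ is feasible. Therefore
$$\mathbb E\Phi(S_T)-\Phi(0)\ge\sum_k(1-\varepsilon)^{a_k}G_ky_k^*-\kappa\log(2T+1).$$
We have $(1-\varepsilon)^{a_k}\ge1+a_k\log(1-\varepsilon)\ge1-a_k/(2T)$ and $G_ky_k^*\le T$. The sum is thus at least $V(G)-\sum_ka_k/2\ge V(G)-\kappa$. Together with (8), this proves (4).

**Proof of (5).** For power curves, $\mathcal Z=\{z\ge0:\sum_kz_k\le1\}$. By Lemma A.1, the positive vector $z$ maximizes $\langle\pi,\cdot\rangle$ on this set. So $\sum_kz_k=1$, and all prices share a common value $\lambda=\lambda(S)$. This gives (3), as well as
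$$\lambda=\kappa+\sum_kw_k(S_k,\lambda),\qquad\Phi(S)=\lambda+\sum_k\frac{w_k(S_k,\lambda)}{b_k}-\kappa\log\lambda+c_0.\tag{9}$$
In particular, $\lambda(S)\ge\lambda(0)=\kappa$.

Consider a round with rewards $X_k$, in which $S$ becomes $S'$ and the price $\lambda$ becomes $\lambda'=\lambda e^h$. Write
$$w_k=w_k(S_k,\lambda),\qquad\delta_k=w_k(S_k',\lambda)-w_k,\qquad\delta=\sum_k\delta_k,\qquad Q=1+b_{\max}.$$
The function $w_k(s,\pi)$ is nondecreasing in $s$ and nonincreasing in $\pi$, so (9) implies $\lambda\le\lambda'\le\lambda+\delta$. Lemma A.2 gives $\delta\le2\kappa$. Hence
$$0\le h\le2\kappa/\lambda,\qquad\lambda'\le3\lambda.\tag{10}$$
Define
$$\ell(s)=\lambda e^s+\sum_k\frac{w_k+\delta_k}{b_k}e^{-b_ks}-\kappa(\log\lambda+s)+c_0.$$
By (9), we have $\ell(0)=\Phi(S)+\sum_k\delta_k/b_k$, $\ell(h)=\Phi(S')$, $\ell'(0)=-\delta$ and $\ell'(h)=0$. The slack of the round is therefore
$$\sum_kX_k-\big(\Phi(S')-\Phi(S)\big)=\underbrace{\ell(0)-\ell(h)}_{(i)}+\underbrace{\sum_k(X_k-\delta_k/b_k)}_{(ii)}.$$
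Let $D=\ell''(0)=\lambda+\sum_kb_k(w_k+\delta_k)$. On $[0,h]$, we have $De^{-b_{\max}h}\le\ell''\le De^h$. Integrating gives
$$Dhe^{-b_{\max}h}\le\delta\le Dhe^h.\tag{11}$$

*Bounding (i).* Integration by parts and (11) yield
$$(i)=\int_0^hs\,\ell''(s)\,ds\ge\frac{Dh^2}2e^{-b_{\max}h}\ge\frac{h\delta}2e^{-Qh}.$$

*Bounding (ii).* Since $w_k+b_k/2\le\lambda\le D$ and $b_k/2\le\kappa$,
$$q_k(w_k+b_k/2)=(w_k+b_k/2)+b_kw_k+b_k^2/2\le D+Q\kappa\le De^{Q\kappa/\lambda}.$$
Also, $b_k-\delta_k\ge(b_{\min}-\delta)_+$. Lemma A.2 and (11) then give
$$(ii)\ge\frac{\delta(b_{\min}-\delta)_+}{2D}e^{-Q\kappa/\lambda}\ge\frac{h(b_{\min}-\delta)_+}2e^{-Qh-Q\kappa/\lambda}.$$

*Summing over rounds.* By (10), $h/\lambda\le(\lambda'-\lambda)/\lambda^2\le3(1/\lambda-1/\lambda')$. It follows that
$$(i)+(ii)\ge\frac{b_{\min}}2he^{-3Q\kappa/\lambda}\ge\frac{b_{\min}}2\Big[\log\frac{\lambda'}\lambda-9Q\kappa\Big(\frac1\lambda-\frac1{\lambda'}\Big)\Big].$$
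This bound telescopes. With $\Lambda=\lambda(S_T)$, we obtain
$$\sum_{t,k}X_{t,k}\ge\Phi(S_T)-\Phi(0)+\frac{b_{\min}}2\Big(\log\frac\Lambda\kappa-9Q\Big).$$
By (7), $V(S_T)\le\Lambda+\sum_kw_k(S_{T,k},\Lambda)/b_k$. So (9) gives $\Phi(S_T)-\Phi(0)\ge V(S_T)-\kappa-\kappa\log(\Lambda/\kappa)$. The price increases by at most $2\kappa$ per round, so $\Lambda\le\kappa(2T+1)$. On every trajectory, therefore,
$$V(S_T)-\sum_{t,k}X_{t,k}\le\kappa^*\log(2T+1)+\kappa+\tfrac92b_{\min}Q.$$
Taking expectations and using $\mathbb EV(S_T)\ge V(G)$ proves (5). ∎

## B Proofs of the lower bounds

From now on, $N_k(t)$ is the number of completions of task $k$ before round $t$. The process $N_k(t)-\sum_{s<t}F_k(x_{s,k})$ is a martingale with variance at most $t/4$.

### B.1 A reduction to estimation

Let $I\subset(0,1)^K$ be a product of compact intervals, some of which may be points. Fix a prior on $I$ and numbers
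$$r_k>\max\{y_k:\ y\in\mathcal C,\ \mu\in I,\ \Delta_\mu(y)=0\}.\tag{12}$$
Consider a statistician who sees $n_k=\lfloor r_kt\rfloor$ independent Bernoulli$(\mu_k)$ samples of each task and then chooses $\hat y\in\mathcal C$, possibly at random. The smallest Bayes risk $\mathbb E\Delta_\mu(\hat y)$ is
$$J(t)=\mathbb EV(\mu)-\mathbb EV(\bar\mu),$$
where $\bar\mu$ is the posterior mean. The empirical mean $\hat\mu$ of these samples satisfies $\mathbb E\|\hat\mu-\mu\|_1^4=O(t^{-2})$.

**Lemma B.1.** *For any curves, $\liminf_T\mathcal R_T(I)/\log T\ge\liminf_ttJ(t)$.*

*Proof.* We may assume that the left-hand side is finite. Let $C$ exceed it. For infinitely many $T$, some algorithm has regret at most $C\log T$ on all of $I$. Fix such a $T\ge3$ and such an algorithm. The constants hidden below depend on neither $t$ nor $T$.

By (12) and compactness, there are $\eta,\gamma>0$ with $2\eta<r_{\min}$ and the following property: if $\mu\in I$, $y\in\mathcal C$ and $y_k\ge r_k-2\eta$ for some $k$, then $\Delta_\mu(y)\ge\gamma$.

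Fix $t\le T$. By Markov's inequality, the probability that at least $\eta t$ rounds have gap at least $\gamma$ is at most $C\log T/(\gamma\eta t)$. Outside this event, $\sum_{s<t}F_k(x_{s,k})\le(r_k-\eta)t$ for all $k$. By Chebyshev's inequality, the event $E_t=\{N_k(t)\le r_kt\text{ for all }k\}$ therefore satisfies
$$\mathbb P(E_t^c)=O(\log T/t).$$

We may generate the observations by letting the $i$-th completion of task $k$ reveal the $i$-th entry of an i.i.d. Bernoulli$(\mu_k)$ sequence. The statistician can then simulate the algorithm until it either reaches round $t$ or requests an unavailable sample. In the first case $E_t$ holds, and she outputs $F(x_t)$. In the second case she outputs a maximizer of $\langle\hat\mu,\cdot\rangle$ on $\mathcal C$, whose gap is at most $\|\hat\mu-\mu\|_1$. For $t\ge1/r_{\min}$, Hölder's inequality gives
$$J(t)\le\mathbb E\Delta_\mu(F(x_t))+\mathbb E\big[\mathbf 1_{E_t^c}\|\hat\mu-\mu\|_1\big]\le\mathbb E\Delta_\mu(F(x_t))+O\big((\log T)^{3/4}t^{-5/4}\big).$$
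Thus $\sum_{t\le T}J(t)\le C\log T+O((\log T)^{3/4})$ for infinitely many $T$, which implies $\liminf_ttJ(t)\le C$. ∎

### B.2 Proof of Lemma 4.1

**The Hessian.** For $\mu>0$, the optimal allocation is $x_k=(a_k\mu_k/\lambda)^{q_k}$, where $\lambda$ is determined by $\sum_kx_k=1$. By implicit differentiation, $\lambda$ is smooth and $\partial\log\lambda/\partial\log\mu_k=\omega_k$. Hence $V$ is smooth, and
$$\partial_kV=y_k:=(a_k\mu_k/\lambda)^{b_k},\qquad\partial_{kk}V=b_k(1-\omega_k)\,y_k/\mu_k.\tag{13}$$

**The Bayes risk.** Take a small box $I'\subset I$ around the given point. Use a product prior whose marginal densities are smooth, vanish at the endpoints and have finite Fisher information $i_k$. Rescaled squared cosines have these properties. The van Trees inequality (Gill and Levit, 1995) states that every estimator $\tilde\mu_k$ based on $n_k$ Bernoulli samples then satisfies
$$\mathbb E(\mu_k-\tilde\mu_k)^2\ge\Big(n_k\,\mathbb E\frac1{\mu_k(1-\mu_k)}+i_k\Big)^{-1}.$$

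Expand $V(\mu)$ to second order around $\bar\mu\in I'$. The linear term has zero conditional mean. So do the mixed quadratic terms, because the posterior is a product measure. Conditional Jensen gives $\mathbb E\|\mu-\bar\mu\|^3\le8\,\mathbb E\|\mu-\hat\mu\|^3=O(t^{-3/2})$, which controls the remainder. Therefore
$$\liminf_ttJ(t)\ge\frac12\sum_k\frac{\min_{I'}\partial_{kk}V\cdot\min_{I'}\mu_k(1-\mu_k)}{r_k}.$$
Apply Lemma B.1, shrink $I'$ to the given point, and let $r_k$ tend to $y_k$. By (13), the bound tends to $c(\mu)$.

**The supremum.** Since $\omega$ is a probability vector, $c(\mu)\le\kappa^*$. Any positive $x\in\mathcal X$ is optimal for the means $\mu_k=\lambda x_k^{1-a_k}/a_k$. Let $\lambda\to0$, and then let $x\to e_j$, where $b_j=b_{\min}$. Then $c(\mu)\to\kappa^*$. ∎

### B.3 Proof of Lemma 4.2

Suppose that $C=\liminf_T\mathcal R_T^{\rm sto}/\log T$ is finite, and set $c=64C+1$. We prove that Assumption 1.1 holds.

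**Varying one mean.** Fix $k$ and fix the other means in $(0,1)$. Let $f(s)$ be the value of $V$ when $\mu_k=s$. This function is convex, with slopes in $[0,1]$. Let $0<\alpha<\beta<1/2$ be points where it is differentiable, and put the uniform prior on $[\alpha,\beta]$. If $y$ is optimal at $s$, then $y_k$ is a subgradient of $f$ at $s$. So (12) holds with any $r_k=r>f'(\beta)$, and with $r_j=2$ for $j\ne k$.

Let $n=\lfloor rt\rfloor$ and $d=\sqrt{\alpha/(4n)}$. For $s\in[\alpha,\beta-d]$, the gaps of any $y\in\mathcal C$ at $s$ and at $s+d$ sum to at least
$$\Gamma(s)=f(s)+f(s+d)-2f(s+d/2).$$
The Kullback–Leibler divergence between the two Bernoulli laws is at most $d^2/((s+d)(1-s-d))\le2d^2/\alpha$. By Pinsker's inequality, the laws of the samples are within total variation distance $1/2$. The risks of any rule at $s$ and $s+d$ thus sum to at least $\Gamma(s)/2$. Integrating gives
$$J(t)\ge\frac1{4(\beta-\alpha)}\int_\alpha^{\beta-d}\Gamma(s)\,ds.$$
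With $\psi(s)=f(s+d/2)-f(s)$, the integral equals
$$\int_{\beta-d}^{\beta-d/2}\psi-\int_\alpha^{\alpha+d/2}\psi=\frac{d^2}4\big(f'(\beta)-f'(\alpha)+o(1)\big).$$
Lemma B.1 yields $C\ge\alpha(f'(\beta)-f'(\alpha))/(64r(\beta-\alpha))$. Letting $r\downarrow f'(\beta)$, we get
$$f'(\beta)-f'(\alpha)\le c\,f'(\beta)\,\frac{\beta-\alpha}\alpha.\tag{14}$$
Points of differentiability are dense, so (14) rules out jumps in the slope. Hence $f$ is differentiable on $(0,1/2)$, and (14) holds throughout this interval.

For small $|d|$, (14) implies $|f'(s+d)-f'(s)|\le2cf'(s)|d|/s$. We integrate this bound and use the homogeneity of $V$ to reach every $m>0$. The partial derivatives $y_k=\partial_kV(m)\ge0$ exist, and for small $|d|$,
$$V(m+de_k)\le V(m)+y_k\,(d+cd^2/m_k).$$

**Varying all means.** Set $q=2Kc+2$. For a small vector $d$, convexity gives
$$\begin{aligned}V(m+d)\le\frac1K\sum_kV(m+Kd_ke_k)&\le V(m)+\sum_ky_k\Big(d_k+\frac{Kcd_k^2}{m_k}\Big)\\&\le V(m)+\sum_ky_k\frac{(m_k+d_k)^q-m_k^q}{qm_k^{q-1}}.\end{aligned}$$
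The last step is a Taylor expansion, using $(q-1)/2>Kc$. Thus, near each $u>0$, the function $W(u)=V(u^{1/q})$ lies below an affine function that touches it at $u$.

This forces $W$ to be concave. Otherwise, on some segment of positive vectors, $W$ minus its chord would have a negative minimum. At the leftmost minimizer, the local affine majorant of this difference must have zero slope. The difference is then locally constant, which contradicts the choice of the leftmost minimizer. By continuity, $W$ is concave on all of $\mathbb R_+^K$.

**Duality.** The last step is the classical duality between $q$-concavity and $p$-convexity (Lindenstrauss and Tzafriri, 1979). Let $p=q/(q-1)$, take $y,y'\in\mathcal C$, and set $\bar y=((y^p+y'^p)/2)^{1/p}$. For $m\ge0$, define
$$\theta_k=m_k(y_k/\bar y_k)^{p-1},\qquad\theta'_k=m_k(y'_k/\bar y_k)^{p-1},$$
with both equal to $m_k$ if $\bar y_k=0$. Since $(p-1)q=p$, we have $(\theta^q+\theta'^q)/2=m^q$. Hence
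$$\langle m,\bar y\rangle=\frac{\langle\theta,y\rangle+\langle\theta',y'\rangle}2\le\frac{W(\theta^q)+W(\theta'^q)}2\le W(m^q)=V(m).$$
By (6), $\bar y\in\mathcal C$. The closed set $\{y^p:y\in\mathcal C\}$ is midpoint convex, hence convex. This is Assumption 1.1 with $a_k=1/p$. ∎

## C Arbitrary curves

### C.1 Description

In this appendix, rewards are stochastic and Assumption 1.1 is not required. The optimum may now leave tasks unfunded. The algorithm is optimistic about rarely observed tasks and greedy about the others. Let $\hat\mu_{k,n}$ be the average of the first $n$ observed rewards of task $k$.

> **Algorithm 2.** In round $t$, play a maximizer $x_t$ of $\langle m_t,F(x)\rangle$, where, with $n=N_k(t)$,
> $$m_{t,k}=\begin{cases}1&\text{if }n=0,\\ \min\{1,\hat\mu_{k,n}+\sqrt{2\log(t)/n}\}&\text{if }1\le n\le t^{1/3},\\ \hat\mu_{k,n}&\text{if }n>t^{1/3}.\end{cases}$$

### C.2 Analysis

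Call $\mu$ *regular* if there are an optimal $y^*\in\mathcal C$ and $c>0$ such that every $y=F(x)$ satisfies
$$\Delta_\mu(y)\ge c\sum_{k:\,y_k^*>0}(y_k-y_k^*)^2+c\sum_{k:\,y_k^*=0}y_k.\tag{15}$$

**Lemma C.1.** *For any curves, Lebesgue-almost every $\mu\in(0,1)^K$ is regular. If the curves are strongly concave with infinite right derivative at zero, every positive $\mu$ is regular.*

*Proof.* Alexandrov's theorem states that a convex function has a second-order Taylor expansion at almost every point (Evans and Gariepy, 1992, Section 6.4). At such a $\mu$, the vector $y^*=\nabla V(\mu)$ is the optimal point of $\mathcal C$. Moreover, for some $L$ and all small $d$,
$$V(\mu+d)\le V(\mu)+\langle y^*,d\rangle+L\|d\|^2.$$
Take $d=s(y-y^*)$ for a fixed small $s>0$. Since $\langle\mu+d,y\rangle\le V(\mu+d)$, we get $\Delta_\mu(y)\ge(s-Ls^2)\|y-y^*\|^2$.

On a line parallel to $e_k$, $V$ is convex and nondecreasing. So at most one point of the line has both $\partial_kV(\mu)=0$ and $V(\mu+\varepsilon e_k)>V(\mu)$ for all $\varepsilon>0$. By Fubini's theorem, these points form a null set. Elsewhere, $y_k^*=0$ implies that $V(\mu)=V(\mu+\varepsilon e_k)\ge\langle\mu,y\rangle+\varepsilon y_k$ for some $\varepsilon>0$, that is, $\Delta_\mu(y)\ge\varepsilon y_k$. Averaging these bounds on $\Delta_\mu(y)$ gives (15).

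For the second statement, let $x^*$ be optimal. If $x_j^*>0$, concavity and monotonicity give $|F_j(s)-F_j(x_j^*)|\le|s-x_j^*|/x_j^*$ for all $s$. Moving a small share from $j$ to an unfunded task would therefore be profitable. Hence $x^*>0$ and $F(x^*)>0$. Strong concavity gives $\Delta_\mu(F(x))\ge c'\|x-x^*\|^2$ for some $c'>0$, and the same Lipschitz bound yields (15). ∎

**Proposition C.2.** *If $\mu$ is regular, Algorithm 2 has $R_T=O(\log T)$, with a constant depending on $\mu$ and the curves.*

*Proof.* Write $y_t=F(x_t)$. Completions are independent of the current rewards. The observed rewards of each task thus form an i.i.d. sequence, which we extend with fresh draws if it is finite. Let $\mathrm{GOOD}_t$ be the event that $|\hat\mu_{k,n}-\mu_k|\le\sqrt{2\log(t)/n}$ for all $k$ and all $1\le n\le t$. By Hoeffding's inequality, it fails with probability at most $2Kt^{-3}$. The rounds where it fails contribute $O(1)$ to the regret.

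We use two counting facts. First, $\mathbb E[y_{t,k}\psi_t]=\mathbb E[B_{t,k}\psi_t]$ for any $\psi_t\ge0$ determined before round $t$. Second, $N_k(t)$ takes each value at most once among the rounds with $B_{t,k}=1$.

The choice of $x_t$ gives $\Delta_\mu(y_t)\le\langle m_t-\mu,y_t-y^*\rangle$. As in the self-bounding argument of Wei and Luo (2018), we double this inequality and subtract (15). This gives $\Delta_\mu(y_t)\le\sum_k\xi_{t,k}$, where
$$\xi_{t,k}=\begin{cases}\big(2(m_{t,k}-\mu_k)-c\big)y_{t,k}&\text{if }y_k^*=0,\\ 2(m_{t,k}-\mu_k)(y_{t,k}-y_k^*)-c(y_{t,k}-y_k^*)^2&\text{if }y_k^*>0.\end{cases}$$

**Tasks with $y_k^*=0$.** On $\mathrm{GOOD}_t$, we have $\xi_{t,k}\le2y_{t,k}\mathbf 1\{N_k(t)\le32\log(T)/c^2\}$. By the counting facts, these terms contribute $O(\log T)$.

**Tasks with $y_k^*>0$.** On $\mathrm{GOOD}_t$, we have $m_{t,k}\ge\mu_k-\eta_t$, where $\eta_t=\sqrt{2\log(t)/t^{1/3}}\to0$. After finitely many rounds $\eta_t\le cy_k^*/4$, and then $\xi_{t,k}\le0$ whenever $y_{t,k}\le y_k^*/2$. If instead $y_{t,k}>y_k^*/2$, then
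$$\xi_{t,k}\le\frac{(m_{t,k}-\mu_k)^2}c\le\frac{2y_{t,k}}{cy_k^*}\Big[(\hat\mu_{k,N_k(t)}-\mu_k)^2\mathbf 1\{N_k(t)\ge1\}+\mathbf 1\{N_k(t)\le t^{1/3}\}\Big].$$
By the counting facts, the first term contributes $O(\sum_{n\le T}1/n)$. Altogether,
$$R_T=O\Big(\log T+\sum_{k:\,y_k^*>0}P_k(T)\Big),\qquad P_k(T)=\mathbb E\sum_{t\le T}B_{t,k}\mathbf 1\{N_k(t)\le t^{1/3}\}.\tag{16}$$

**Bounding $P_k$.** Since $P_k(T)\le T^{1/3}+1$, (16) first gives $R_t=O(t^{1/3})$. By (15), a round with $y_{s,k}\le y_k^*/2$ costs at least $c(y_k^*)^2/4$. By Markov's inequality, the probability that more than half of the rounds before $t$ are of this kind is $O(t^{-2/3})$. Otherwise, $\sum_{s<t}y_{s,k}\ge(t-1)y_k^*/4$. Chebyshev's inequality now gives
$$\mathbb P\big(N_k(t)\le(2t)^{1/3}\big)=O(t^{-2/3}).$$
The rounds in $[2^j,2^{j+1})$ therefore add at most
$$\big(2^{(j+1)/3}+1\big)\,\mathbb P\big(N_k(2^j)\le2^{(j+1)/3}\big)=O(2^{-j/3})$$
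to $P_k(T)$. Hence $P_k(T)=O(1)$, and (16) gives the result. ∎
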